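# Nearly Invariant Directions of Convolutional Networks: The Role of Depth and Padding

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric invariance hypothesis ties the failures of a network to the small eigenvalues of its *average geometry*, the covariance of its input gradient at initialization. We ask how small these eigenvalues are for $L$ zero-padded convolutions followed by global average pooling, on images of side $N$. For the geometry probed at the origin, we determine every eigenvalue up to absolute constant factors, at all image sizes, depths and widths. The proof identifies the inverse of the geometry with a weighted Sobolev norm. The geometry has full rank from depth $\lfloor N/2\rfloor$, but is polynomially conditioned only from depth of order $N^2/\log N$. We then prove that the same eigenvalues bound the training time of finite-width ReLU networks with a zero-initialized head, under noiseless gradient flow on all layers. As a consequence, we obtain a two-image task that is representable at depth $\lceil N/4\rceil$, while the least depth at which it is learned in polynomial time is $\Theta(N^2/\log N)$.

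## 1 Introduction

Architectures prefer some input directions to others. Movahedi et al. (2025) summarize this preference by the average geometry $\mathbf G=\mathbb E_\theta[\nabla_xf_\theta\nabla_xf_\theta^\top]$. Their geometric invariance hypothesis (GIH) says that training does not change the geometry outside the top eigenspace of $\mathbf G$. They note that in practice this invariance takes the form of a large condition number. The strength of the hypothesis therefore depends on how large that number is.

Take two black images, each with one lit pixel. In the first, the pixel is at the center. In the second, it is a quarter of the way across. A pooled convolutional network of depth $\lceil N/4\rceil$ can separate them by shifting both images until the second pixel falls into the padding. We will see that gradient flow needs time exponential in $N$ to fit these two images at that depth, and superpolynomial time even at depth $N^{1.99}$. This leads to the question:

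> *How small are the small eigenvalues of the average geometry, and how deep must a network be before they stop obstructing training?*

**Related Works.** Ortiz-Jiménez et al. (2020) introduced the eigenvectors of $\mathbf G$ as neural anisotropy directions. They and Movahedi et al. compute $\mathbf G$ analytically for shallow pooled models, and numerically for deep ones.

The closest work is Nichani et al. (2020). Their tangent kernel of a deep linear CNN equals our matrix up to a scalar. They derive its recursion in depth, diagonalize the recursion operator, and find the limit $L\to\infty$ at fixed $N$. The relaxation depth $N^3$ can be read from their formulas. The eigenvalues of the recursion are different from those of the matrix it produces, and we determine the latter uniformly in $N$ and $L$.

Luo et al. (2016) showed that effective receptive fields grow like $\sqrt L$. Geifman et al. (2022) used path counts to bound eigenvalues of cyclic convolutional kernels. Kayhan and van Gemert (2020) and Islam et al. (2020) showed empirically that padding reveals absolute position, and our task is a version of Kayhan and van Gemert's. Abbe et al. (2022; 2024) derive training lower bounds from small initial alignment, using injected gradient noise. Our lower bound needs no noise. It establishes a plateau around the initialization, as Shamir (2019) did for scalar linear networks.

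**Contributions.**

- We identify the inverse of the average geometry, up to absolute constants, with an explicit tridiagonal form (Theorem 3.1).
- We deduce the size of every eigenvalue at every depth (Theorem 3.2).
- We bound the training time of ReLU networks from below and above by powers of one of these eigenvalues (Theorems 4.1 and 4.2).

Proofs are in App. A.1–A.5, and limitations are in App. A.6.

## 2 The Geometry of a Padded Network

### 2.1 Notations

Let $\Omega=\{1,\dots,N\}^d$ with $N\ge2$ and $d\in\{1,2\}$. The input $h^0=x$ has $n_0=1$ channel, and each of the $L\geq1$ hidden layers has $n_l=n$ channels. Feature maps are zero outside $\Omega$. For $j\in\Omega$, set
$$z^l(j)=(A_lh^{l-1})(j)=\sqrt{\frac{2}{3^dn_{l-1}}}\sum_{a\in\{-1,0,1\}^d}W^l_a\,h^{l-1}(j-a),\qquad h^l=\sigma(z^l).$$
The output is
$$f_\theta(x)=\alpha\big(v^\top\psi_W(x)+b\big),\qquad \psi_W(x)=N^{-d}n^{-1/2}\sum_jh^L(j).$$
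Here $\theta=(W,v,b)$, the scale $\alpha>0$ is fixed, and $W$ is initialized with i.i.d. standard Gaussian entries.

The letters $c,C$ denote positive absolute constants that may change between lines. The symbols $\lesssim$ and $\asymp$ hide such constants. We write $|\cdot|$ for the Euclidean norm, and use $0/0=0$ and $t/0=\infty$ for $t>0$.

Let $X_0=0,X_1,X_2,\dots$ be the random walk with steps uniform on $\{-1,0,1\}$. Write
$$p(a)=\mathbb P(X_L=a),\qquad M^-=-\min_{l\le L}X_l,\qquad M^+=\max_{l\le L}X_l.$$
By Lemma A.1,
$$L^{-1/2}e^{-Ca^2/L}\lesssim p(a)\lesssim L^{-1/2}e^{-ca^2/L}\qquad(0\le a\le L).\tag{1}$$

### 2.2 Definitions

> **Definition 2.1** (Movahedi et al., 2025). The **average geometry** at the probe $x$ is $\mathbf G(x)=\mathbb E_\theta[\nabla_xf_\theta(x)\nabla_xf_\theta(x)^\top]$, where $W$ and $v$ are independent standard Gaussians.

We study $\mathbf G(0)$ for activations with $\sigma(0)=0\ne\sigma'(0)$. This matches the probe used in their experiments, where GELU networks are evaluated on inputs of standard deviation $10^{-5}$ to $10^{-3}$. For linear networks the probe is irrelevant. The next statement is a probabilistic form of the recursion of Nichani et al.

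**Proposition 2.2.** *At every width, $\mathbf G(0)$ is a positive multiple of $G_L^{\otimes d}$, where*
$$G_L=\mathbb E[\mathbf 1_I\mathbf 1_I^\top],\qquad I=\{i: M^-<i\le N-M^+\}.$$

**Proof.** Up to a constant, $\nabla_xf(0)$ is the sum over $(a_1,\dots,a_L)$ of $v^\top W^L_{a_L}\cdots W^1_{a_1}$ times the indicator of
$$\{i: i+a_1+\dots+a_l\in\Omega\text{ for all }0\le l\le L\}.$$
The coefficients are centered and uncorrelated, with equal variances. The $d$ coordinates of a uniformly random sequence $(a_l)$ are independent. ∎

So the average geometry is the second moment of a random interval. We write $G=G_L$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. For $d=2$ the eigenvalues are the products $\lambda_k\lambda_{k'}$.

## 3 Changes in the Average Geometry with Depth

### 3.1 The geometry as a Sobolev norm

The cost that $G$ assigns to a linear predictor $w\in\mathbb R^N$ is its squared kernel norm
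$$\|w\|_G^2=\sup_u\frac{(u^\top w)^2}{u^\top Gu}.$$
This equals $w^\top G^{-1}w$ when $G$ is invertible. Put $w_0=w_{N+1}=0$. For $0\le a\le N$, let $\nabla w_a=w_{a+1}-w_a$ and $\bar a=\min(a,N-a)$. Also set
$$\mu_r=\frac{1+2\cos(\pi/r)}3,\qquad\Lambda=\mu_{N+1}^L,\qquad\ell=\lceil N^3/L\rceil.$$

**Theorem 3.1.** *For all $N$, $L$ and $w$,*
$$\|w\|_G^2\asymp\begin{cases}\displaystyle\mathcal E_1(w):=\sum_{a=0}^N\frac{(\nabla w_a)^2}{p(\bar a)}&\text{if }L\le N^2,\\[3mm]\displaystyle\mathcal E_2(w):=\frac N{\Lambda\ell}\sum_{a=0}^N\frac{w_a^2+\ell^2(\nabla w_a)^2}{\bar a+\ell}&\text{if }L\ge N^2.\end{cases}$$

Up to depth $N^2$, the architecture charges only for variation of the predictor. The price grows like $e^{\Theta(\bar a^2/L)}$ with the distance $\bar a$ from the border.

The proof (App. A.2) writes $u^\top Gu$ as a graph Dirichlet form of the partial sums of $u$. The edge weights are given by the joint law of $(M^-,M^+)$, and the theorem follows from Poincaré inequalities on this graph.

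### 3.2 The whole spectrum

**Theorem 3.2.** *If $L\le N^2$, then $\lambda_1\asymp N$ and*
$$\lambda_k\asymp p(\lfloor k/2\rfloor)\Big(1+\frac L{k^2}\Big)\qquad(2\le k\le N).$$
*If $L\ge N^2$, then*
$$\lambda_k\asymp\frac{\Lambda\,\ell}{1+(k\ell/N)^2}\cdot\frac{N-k+\ell}N\qquad(1\le k\le N).$$

The proof is in App. A.3. For $L\ll N^2$ the spectrum has three parts: one outlier, a power law $\sqrt L/k^2$ up to $k\approx\sqrt L$, and a Gaussian tail. The condition number is as follows.

| Depth | $\lambda_1/\lambda_N$, up to constants |
|---|---|
| $L<\lfloor N/2\rfloor$ | infinite, with rank exactly $2L+1$ |
| $\lfloor N/2\rfloor\le L\le N^2$ | $N/p(\lfloor N/2\rfloor)$, that is, $N\sqrt L\,e^{\Theta(N^2/L)}$ |
| $L\ge N^2$ | $N\lceil N^3/L\rceil$ |

In particular, the condition number is polynomial in $N$ exactly when $L=\Omega(N^2/\log N)$.

### 3.3 Skip connections

Consider a Gaussian $1\times1$ convolution followed by $L$ blocks $h\mapsto h+\beta_lA_l\sigma(h)$. In the expansion of Proposition 2.2, a path may now skip a block, as in Veit et al. (2016). The same proof gives $\mathbf G(0)\propto\mathbb E[G_J^{\otimes d}]$, where $J$ is a sum of independent Bernoulli variables with odds $2\sigma'(0)^2\beta_l^2$.

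**Corollary 3.3.** *If $\mathbb EJ\le N^2/2$, the condition number of this geometry is at least $c\exp\big(cN^2/(N+\mathbb EJ)\big)$.*

**Proof.** Let $a=\lfloor N/2\rfloor$ and $u=e_a-e_{a+1}$. Then $(u^\top\mathbf 1_I)^2\le1$, and it vanishes unless the $J$-step walk reaches distance $a$. That walk is a sum of independent symmetric terms bounded by $1$, with total variance $\frac23\mathbb EJ$. Bernstein's maximal inequality bounds the smallest eigenvalue by $C\exp(-cN^2/(N+\mathbb EJ))$. For $d=2$, use $u\otimes e_1$.

With probability at least $1/2$ we have $J\le N^2$. The central diagonal entry of $G_J$ is then at least $c$, by the lower bound in Lemma A.2(a). Hence the largest eigenvalue is at least $c$. ∎

The scaling $\beta_l^2=1/l$ mimics the branch weights of a normalized ResNet (De and Smith, 2020). For a fixed activation it gives $\mathbb EJ=O(\log L)$, so polynomial conditioning requires depth $\exp(\Omega(N^2/\log N))$.

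## 4 Geometric Invariance and Training Time

In this section $\sigma$ is ReLU, and $\lambda_k$ still denotes the eigenvalues of Theorem 3.2. The training set consists of $m$ pairs $(x_\mu,+1),(x'_\mu,-1)$, where $|x_\mu|=1$ and $x'_\mu$ is a translate of $x_\mu$. The loss $\mathcal L$ is half the sum of squared errors.

The head starts at $v=0$, $b=0$, so the initial loss is $m$. We train by $\dot\theta=-\Gamma\nabla\mathcal L$, where $\Gamma$ is any diagonal matrix of learning rates in $[0,1]$. Up to a change of time units, the choice of $(\alpha,\Gamma)$ covers both lazy and feature-learning parameterizations.

### 4.1 Small eigenvalues freeze training

**Theorem 4.1.** *Let $\rho$ be an integer with $1\le\rho\le N/2$ and $\rho\le L\le N^2$. Suppose all inputs are supported in $[\rho,N+1-\rho]^d$, and $n\ge\max(N,L,m,C)$. Put $\lambda=\lambda_{2\rho}$. With probability at least $1-1/n$, the following holds for all $\alpha$ and $\Gamma$. The flow is well defined for*
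$$0\le t\le n^{-C}\alpha^{-1}\lambda^{-1/2},$$
*and throughout this interval $\mathcal L(\theta_t)\ge m\,(1-n^C\alpha\lambda^{1/2})$.*

The proof (App. A.4) compares the network with its translation-invariant copy on $\mathbb Z^d$. Their features differ by at most $n^C\lambda^{1/2}$, uniformly on a ball of radius $n^{-C}$ around the initialization. The loss can barely decrease inside this ball, so the flow takes a long time to leave it.

### 4.2 The depth needed to learn

We return to the opening example. Let $N$ be large and $\rho=\lceil N/4\rceil$. Let $x$ be the unit pixel with all coordinates equal to $\lceil N/2\rceil$, and obtain $x'$ by changing the first coordinate to $\rho$.

If $L<\rho$, neither signal reaches the padding, so $f(x)=f(x')$ for all weights. If $L\ge\rho$, one channel can shift $\rho$ times and then copy. This gives $\psi(x')=0\ne\psi(x)$, and hence an exact fit with weights of polynomial size.

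**Theorem 4.2.** *There are absolute constants $c_0,C_0$ such that the following holds for $\rho\le L\le c_0N^2/\log N$ and $n\ge N^{C_0}$. With probability $1-O(1/N)$, training only $(v,b)$ on this pair, with $\alpha=1$ and unit learning rate, halves the loss by time $CN^5/\lambda_{2\rho}$.*

The proof is in App. A.5. Combining both theorems with Theorem 3.2 and (1) answers our question.

> **Corollary 4.3.** Let $n\ge N^{C_0}$ and $\alpha$ be bounded by polynomials in $N$. The following statements hold with probability tending to one.
>
> - If $\lceil N/4\rceil\le L=o(N^2/\log N)$, every choice of learning rates needs time $e^{\Omega(N^2/L)}$ to halve the loss. Time $e^{O(N^2/L)}$ is attainable with $\alpha=1$.
> - At $L=\lfloor c_0N^2/\log N\rfloor$, polynomial time is attainable with $\alpha=1$.

## 5 Conclusion and Future Work

We determined the spectrum of the average geometry of deep padded convolutional networks. Between depths of order $N$ and $N^2/\log N$, the geometry has no null direction but has superpolynomially small eigenvalues. On position tasks, these eigenvalues govern the training time of ReLU networks.

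Three questions remain. The optimal time in our example lies between $\lambda^{-1/2}$ and $\lambda^{-1}$ up to polynomial factors, and we do not determine the exponent. We do not know whether examples near the border can act as a curriculum for those near the center. Finally, strides give the walk unequal step lengths, which requires new estimates.

## References

- E. Abbe, E. Cornacchia, J. Hązła, C. Marquis. An initial alignment between neural network and target is needed for gradient descent to learn. arXiv:2202.12846, 2022.
- E. Abbe, E. Cornacchia, J. Hązła, D. Kougang-Yombi. Learning high-degree parities: the crucial role of the initialization. arXiv:2412.04910, 2024.
- Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
- S. De, S. L. Smith. Batch normalization biases residual blocks towards the identity function in deep networks. arXiv:2002.10444, 2020.
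- A. Geifman, M. Galun, D. Jacobs, R. Basri. On the spectral bias of convolutional neural tangent and Gaussian process kernels. arXiv:2203.09255, 2022.
- B. Hanin. Which neural net architectures give rise to exploding and vanishing gradients? arXiv:1801.03744, 2018.
- M. A. Islam, S. Jia, N. Bruce. How much position information do convolutional neural networks encode? ICLR, 2020.
- O. S. Kayhan, J. C. van Gemert. On translation invariance in CNNs: convolutional layers can exploit absolute spatial location. arXiv:2003.07064, 2020.
- G. Lawler, V. Limic. *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.
- W. Luo, Y. Li, R. Urtasun, R. Zemel. Understanding the effective receptive field in deep convolutional neural networks. NeurIPS, 2016.
- S. Movahedi, A. Orvieto, S.-M. Moosavi-Dezfooli. Geometric inductive biases of deep networks: the role of data and architecture. ICLR, 2025. arXiv:2410.12025.
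- E. Nichani, A. Radhakrishnan, C. Uhler. Increasing depth leads to U-shaped test risk in over-parameterized convolutional networks. arXiv:2010.09610, 2020.
- G. Ortiz-Jiménez, A. Modas, S.-M. Moosavi-Dezfooli, P. Frossard. Neural anisotropy directions. arXiv:2006.09717, 2020.
- O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. COLT, 2019.
- A. Veit, M. Wilber, S. Belongie. Residual networks behave like ensembles of relatively shallow networks. NeurIPS, 2016.

## A Appendix

### A.1 Lemmas

We use reflection, the Doob transform and the local limit theorem (Lawler and Limic, 2010). The last states that
$$\sup_a\Big|\sqrt L\,p(a)-\sqrt{3/(4\pi)}\,e^{-3a^2/(4L)}\Big|\to0\qquad(L\to\infty).$$

**Lemma A.1.**

(a) *The function $p$ is symmetric and log-concave, hence nonincreasing on $a\ge0$. It satisfies $p\lesssim L^{-1/2}$. For fixed $K$, $p(a)\gtrsim_KL^{-1/2}$ when $|a|\le\min(L,K\sqrt L)$.*

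(b) *For $a\ge1$, $p(a+1)\le e^{-2a/(3L)}p(a-1)$. For $1\le a\le L/4$, $p(a)\ge e^{-6a/L}p(a-1)$.*

(c) *For $a\geq0$, $\mathbb P(M^\pm=a)=p(a)+p(a+1)$.*

(d) *For an absolute $K$, all $a\geq0$ and all integers $H\ge K\sqrt L$, we have $\mathbb P(M^-=a,M^+\ge H)\le\frac12\mathbb P(M^-=a)$.*

**Proof.** Convolution preserves log-concavity, and the rest of (a) follows from the local limit theorem.

Differentiating $(t^{-1}+1+t)^L$ and comparing coefficients gives
$$(L-a+1)p(a-1)=a\,p(a)+(L+a+1)p(a+1).$$
So for $1\le a\le L$, the ratio $p(a+1)/p(a-1)$ lies between $1-3a/L$ and $1-2a/(3L)$. This proves (b). Together with $p(a)\ge3^{-L}$ for $L/4<a\le L$, it also proves (1).

For $y\ge-a$, reflection gives
$$\mathbb P(M^-=a,X_L\ge y)=p(2a+y)+p(2a+y+1).$$
Taking $y=-a$ proves (c).

For (d), consider a path with $M^-=a$ and $M^+\ge H$. If it hits $H$ before $-a$, negate its steps up to the first visit to $H$. This is an injection into $\{M^-=a+2H\}$. Otherwise, keep the path if $X_L\ge H$, and reflect it after its last visit to $H$ if not. This map is at most two-to-one into $\{M^-=a,X_L\ge H\}$. By monotonicity and log-concavity, the total probability is at most
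$$3\,\mathbb P(M^-=a+H)\le3\,\frac{p(H)}{p(0)}\,\mathbb P(M^-=a).$$
Now use $p(H)\le1/H$ and $p(0)\gtrsim L^{-1/2}$. ∎

**Lemma A.2.** *Fix $\epsilon\in(0,1]$, and let constants depend on $\epsilon$. Suppose $L\ge\max(L_0(\epsilon),\epsilon r^2)$ and $1\le s\le r-1$. Put $\phi(s)=\sin(\pi s/r)$ and $\delta=\min(1,L/r^3)$. Let $E$ be the event that $s+X$ stays in $[1,r-1]$ up to time $L$. Counting visits up to time $L$:*

(a) *$\mu_r^L\phi(s)\le\mathbb P(E)\lesssim\mu_r^L\phi(s)$. The lower bound holds for every $L$.*

(b) *$\mathbb P(E,\text{ visits }1)\lesssim\mu_r^L\,(1/r+\delta\phi(s))$.*

(c) *$\mathbb P(E,\text{ visits }1\text{ and }r-1)\gtrsim\mu_r^L\,\delta\,(1/r+\delta\phi(s))$.*

**Proof.** Let $g(\omega)=(1+2\cos\omega)/3$. The derivative of $-\log g$ is at least $c\omega$ on $[0,2\pi/3)$, and at most $2\omega$ on $[0,\pi/2]$. Hence
$$\log(\mu_{r'}/\mu_r)\asymp r^{-2}-r'^{-2}\qquad(2\le r\le r'\le\infty).\tag{2}$$
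Since $|g|\le1/3$ on $[2\pi/3,\pi]$, we also have $|g(k\pi/r)|\le\mu_re^{-c(k^2-1)/r^2}$ for $2\le k<r$.

The walk killed at $0$ and $r$ has kernel
$$T_t(s,y)=\frac2r\sum_{k=1}^{r-1}g(k\pi/r)^t\sin\frac{k\pi s}r\sin\frac{k\pi y}r.$$
Using $|\sin k\omega|\le k|\sin\omega|$, we get
$$\left|\frac{T_t(s,y)}{\frac2r\mu_r^t\phi(s)\phi(y)}-1\right|\le\sum_{k\ge2}k^2e^{-c(k^2-1)t/r^2}.\tag{3}$$
Summing over $y$ gives the upper bound in (a).

Let $\hat{\mathbb P}$ be the law of the Markov chain with kernel $\hat T_t(s,y)=\mu_r^{-t}T_t(s,y)\phi(y)/\phi(s)$. Since $\phi\le1$, every event $B$ of the first $L$ steps satisfies
$$\mathbb P(E\cap B)\ge\mu_r^L\phi(s)\,\hat{\mathbb P}_s(B).\tag{4}$$
This gives the lower bound in (a).

*Part (b).* If $L\le2r^2$, use $\mathbb P(M^-=s-1)\lesssim L^{-1/2}$. Otherwise, let $\gamma_t$ be the probability of surviving $t$ steps from site $1$. The mean lifetime is $\sum_t\gamma_t=\frac32(r-1)$, and (3) gives $\gamma_t\lesssim\mu_r^t/r$ for $t\ge r^2$.

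Paths that visit $1$ by time $r^2$ contribute at most $\gamma_{L-r^2}\lesssim\mu_r^L/r$. Later visits contribute at most
$$\sum_{r^2<t\le L}T_t(s,1)\gamma_{L-t}\lesssim\mu_r^L\frac{\phi(s)}{r^2}\Big(r+\frac Lr\Big)\lesssim\mu_r^L\phi(s)\frac L{r^3}.$$
Combining this with (a) proves (b).

*Part (c).* We claim that for $t=\lfloor L/2\rfloor$ and every starting point $s$,
$$\hat{\mathbb P}_s(\text{visits $1$ by time }t)\gtrsim1/s+\delta.\tag{5}$$
Let $t'=\min(t,r^2)$, which is at least $2r$ if $L_0$ is large. By reflection, the probability that the free walk ends at or below $1$ at time $t'$ without touching $r$ is
$$\mathbb P(s-1\le X_{t'}<2r-1-s)\ge2(r-s)\,\mathbb P(X_{t'}=2r)\gtrsim\frac{r-s}r.$$
These paths reach $1$ before being killed. Changing measure at that time multiplies their probability by at least $\phi(1)/\phi(s)\asymp r/(s(r-s))$. This gives the term $1/s$, which also dominates $\delta$ when $t\le Cr^2$.

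If $t>Cr^2$ with $C$ large, then by (3) the number of visits to $1$ during $[t/2,t]$ has $\hat{\mathbb P}$-mean $\gtrsim t/r^3$. Given that it is positive, its mean is at most $\sum_{k\le t}\hat T_k(1,1)\lesssim1+t/r^3$. Here we used $\sum_kT_k(1,1)\le3$ for the terms $k\le r^2$, and (3) for the rest. The ratio of these two means proves (5).

By symmetry assume $s\le r/2$. Apply (5) to the first $t$ steps and its mirror image to the next $t$ steps. Then (4) and $\phi(s)\asymp s/r$ give (c). ∎

### A.2 Proof for Theorem 3.1

Let $U_a=\sum_{i\le a}u_i$ and $\nu(a,b)=\mathbb P(M^-=a,M^+=b)$. For any constant $\kappa$,
$$u^\top Gu=\sum_{a+b<N}\nu(a,b)(U_a-U_{N-b})^2,\qquad u^\top w=-\sum_{a=0}^N(U_a-\kappa)\nabla w_a.\tag{6}$$
Let $d_a$ be the probability that $I\ne\emptyset$ and $a\in\{M^-,N-M^+\}$. Then
$$u^\top Gu\le2\sum_ad_aU_a^2,\qquad d_a\le4p(\bar a).\tag{7}$$

If $\|w\|_G<\infty$, write $w=Gu=\mathbb E[\xi\mathbf 1_I]$ with $\xi=u^\top\mathbf 1_I$. Then $\|w\|_G^2=\mathbb E\xi^2$. Cauchy–Schwarz gives
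$$(\nabla w_a)^2\le d_a\,\mathbb E\big[\xi^2|(\nabla\mathbf 1_I)_a|\big],\qquad w_i^2\le(G\mathbf 1)_i\,\mathbb E\big[\xi^2\mathbf 1_I(i)/|I|\big].$$
Summing, we obtain for all $w$
$$\sum_a\frac{(\nabla w_a)^2}{d_a}+\sum_i\frac{w_i^2}{(G\mathbf 1)_i}\le3\|w\|_G^2.\tag{8}$$

In particular $\mathcal E_1(w)\lesssim\|w\|_G^2$. By (6) and Cauchy–Schwarz, the reverse inequality holds once we find, for every $u$, a constant $\kappa$ with
$$\sum_ap(\bar a)(U_a-\kappa)^2\lesssim u^\top Gu.\tag{9}$$

Take $K$ from Lemma A.1(d), and put $\epsilon_0=(5K+5)^{-2}$. Let $L_0$ be a sufficiently large absolute constant.

**Case 1: $L_0\le L\le\epsilon_0N^2$.** Let $H=\lceil K\sqrt L\rceil\le N/5$. Lemma A.2(c), with $r=a+b+2$ and $s=a+1$, gives $\nu(a,b)\gtrsim H^{-2}$ whenever $H\le\max(a,b)\le2H$.

Let $\kappa$ and $\kappa'$ be the means of $U_{N-a}$ and of $U_a$ over $H\le a\le2H$. By Jensen's inequality and (6),
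$$\frac1H\sum_{a\le2H}\big[(U_a-\kappa)^2+(U_{N-a}-\kappa')^2\big]\lesssim u^\top Gu.$$
It follows that $(\kappa-\kappa')^2\lesssim u^\top Gu$, so we may replace $\kappa'$ by $\kappa$ in this bound. By Lemma A.1,
$$\begin{aligned}\sum_{a\le N/2}p(a)(U_a-\kappa)^2&\le2\sum_{a\le N/2,\ b<H}\nu(a,b)(U_a-\kappa)^2\\&\le4u^\top Gu+4\sum_{b<H}\mathbb P(M^+=b)(U_{N-b}-\kappa)^2\lesssim u^\top Gu.\end{aligned}$$
The other half of the sum is symmetric, which proves (9).

**Case 2: $L\ge\max(L_0,\epsilon_0N^2)$.** We show that $\|w\|_G^2\asymp\mathcal E_2(w)$. Lemma A.2(b) with $r=N+1$ gives
$$d_a\lesssim\Lambda\,\frac{\bar a+\ell}{N\ell}.\tag{10}$$
If $k=|i-j|$, then $G_{ij}$ is the probability in Lemma A.2(a) with $r=N+1-k$ and $s=\min(i,j)$. By (2),
$$G_{ij}\lesssim\Lambda\,\frac{\bar i+1}{N}\Big(1+\frac kr\Big)\exp\Big(-\frac{cLk}{r^2N}\Big)\lesssim\Lambda\,\frac{\bar i+1}N\,e^{-ck/\ell}.$$
The second step holds because $Lk/(r^2N)$ dominates both $k/r$ and $k/\ell$. Hence $(G\mathbf 1)_i\lesssim\Lambda\ell(\bar i+\ell)/N$, and (8) gives $\mathcal E_2(w)\lesssim\|w\|_G^2$.

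For the converse, let $h=\lceil\min(\ell,N/8)\rceil\asymp\ell$. Take $0\le a<b\le N$ with $b-a<2h$, and put $r=N+2-(b-a)$. Then $r\ge N/2$ and $N+1-r\le2N^3/L$, so $\mu_r^L\asymp\Lambda$ by (2). Lemma A.2(c) gives
$$\nu(a,N-b)\gtrsim\Lambda\,\frac{\bar a+\ell}{N\ell^2}.\tag{11}$$

The tents $\chi_j(i)=(1-|i-jh|/h)_+$ sum to one. For each tent that meets $[1,N]$, choose a block $B_j$ of $2h$ consecutive points of $[0,N]$ containing the support of $\nabla(\chi_jw)$. These blocks have bounded overlap. On $B_j$, the weight $\bar a+\ell$ is comparable to its minimum $\omega_j$.

Let $\kappa_j$ be the mean of $U$ on $B_j$, so that
$$\sum_{a<b\text{ in }B_j}(U_a-U_b)^2=2h\sum_{a\in B_j}(U_a-\kappa_j)^2.$$
Then (6) and (11) give
$$\sum_j\frac{\Lambda\omega_j}{N\ell}\sum_{a\in B_j}(U_a-\kappa_j)^2\lesssim u^\top Gu.$$
Since $|\nabla(\chi_jw)_a|\le|\nabla w_a|+|w_a|/h$, we also have
$$\sum_j\frac{N\ell}{\Lambda\omega_j}\sum_{a\in B_j}\big(\nabla(\chi_jw)_a\big)^2\lesssim\mathcal E_2(w).$$
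Apply the second identity in (6) to each $\chi_jw$ with $\kappa=\kappa_j$, sum over $j$, and use Cauchy–Schwarz. This yields $(u^\top w)^2\lesssim u^\top Gu\cdot\mathcal E_2(w)$.

If moreover $L\le N^2$, then $p(\bar a)\asymp1/N$, $\ell\asymp N$ and $\Lambda\asymp1$. Since $|w|\le N|\nabla w|$, both $\mathcal E_1$ and $\mathcal E_2$ are comparable to $N|\nabla w|^2$.

**Case 3: $L<L_0$.** For $a\le\min(L,N/2)$ we have $\nu(a,0)=\nu(0,a)\ge3^{-L}$. So $(U_a-U_N)^2$ and $(U_{N-a}-U_0)^2$ are both $\lesssim u^\top Gu$, which proves (9) with $\kappa=U_N$. Only finitely many pairs satisfy $N^2\le L<L_0$. For them, (9) shows that $G$ is invertible, so they can be absorbed into the constants. ∎

### A.3 Proof for Theorem 3.2

We use two consequences of the min–max principle. If $\|w\|_G^2\le|w|^2/t$ on a $k$-dimensional space, then $\lambda_k\ge t$. If $u^\top Gu\le t|u|^2$ on a space of codimension at most $k-1$, then $\lambda_k\le t$.

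**Lower bounds for $L\le N^2$.** The vector $w_i=\min(i,N+1-i,\lceil\sqrt L/2\rceil)$ has $|w|^2\gtrsim NL$ and $\mathcal E_1(w)\lesssim L$. Together with $\operatorname{tr}G\le N$, this gives $\lambda_1\asymp N$.

Let $k\ge2$ and $j=\lfloor k/2\rfloor$. The vectors with $\nabla w_a=0$ for $\bar a>j$ form a space of dimension $\min(2j+1,N)\ge k$. On it $\mathcal E_1(w)\le4|w|^2/p(j)$, so $\lambda_k\gtrsim p(j)$.

If $k\le\sqrt L$, use instead the first $k$ sine modes on $[1,\lfloor\sqrt L\rfloor]$. On their span $\mathcal E_1(w)\lesssim\sqrt L\,(k^2/L)|w|^2$. Thus $\lambda_k\gtrsim\sqrt L/k^2\asymp p(j)L/k^2$.

**Upper bounds for $L\le N^2$.** If $j>L$, Theorem 3.1 gives rank $2L+1<k$, so $\lambda_k=0$. Otherwise, set
$$\tau=\min(\sqrt L,L/j)\geq 1,\qquad r=\lfloor\min(j,\tau)/4\rfloor,\qquad b=j-r-1\ge0.$$
If $r\ge1$ then $j\le L/4$. Lemma A.1(b) therefore gives $p(j-r)\le e^{3/2}p(j)$ and $p(j+2y)\le p(j)e^{-2(jy+y^2)/(3L)}$. Consequently
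$$p(b+x)\lesssim p(j)e^{-cx/\tau}\qquad(x\ge1).\tag{12}$$

Let $y_i=\tau i/(r+1-i)$ and $x_i=\lfloor y_i\rfloor$ for $0\le i\le r$, and put $x_{r+1}=\infty$. Require $U_a=0$ whenever $\bar a\le b$ or $\bar a\in\{b+x_1,\dots,b+x_r\}$. Since $U_0=0$ always holds, these are at most $2j-1\le k-1$ conditions on $u$.

For $x_i<x\le x_{i+1}$ with $b+x\le N/2$, they imply
$$U_{b+x}^2\le(x-x_i)\sum_{x_i<y\le x}u_{b+y}^2.$$
The same holds symmetrically on the other half. Moreover,
$$\sum_{x_i<x\le x_{i+1}}(x-x_i)e^{-cx/\tau}\lesssim\Big(1+\frac\tau{r+1}\Big)^2\lesssim1+\frac L{j^2}.$$
For $i<r$, this follows from $y_{i+1}-y_i\le\frac{2\tau}{r+1}(1+y_i/\tau)^2$. For $i=r$, the sum is $\lesssim\tau^2e^{-cr}$. Now (7) and (12) give $u^\top Gu\lesssim p(j)(1+L/j^2)|u|^2$.

**The case $L\ge N^2$.** Here $\ell\le N$. Take the first $k$ sine modes on a central block of $\max(k,\lceil N/2\rceil)$ pixels. On their span $|\nabla w|\lesssim(k/N)|w|$. Wherever $w_a$ or $\nabla w_a$ is nonzero, $\bar a+\ell\gtrsim N-k+\ell$. Substituting into $\mathcal E_2$ gives the lower bound.

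For $k\le N/2$, the upper bound follows from
$$\mathcal E_2(w)\ge\frac{|w|^2+\ell^2|\nabla w|^2}{2\Lambda\ell},$$
because the $k$-th smallest eigenvalue of the form $|\nabla w|^2$ is $\asymp k^2/N^2$.

For $k>N/2$, let $U$ be supported on the odd integers in $[1,2(N-k)+1]$. This space has dimension $N-k+1$, and $|U|\le|u|$ on it. By (7) and (10), $\lambda_k\lesssim\Lambda(N-k+\ell)/(N\ell)$, as required. ∎

### A.4 Proof for Theorem 4.1

We use sign symmetry of the filters, as in Hanin (2018), and stability of ReLU gates, as in Allen-Zhu et al. (2019). We combine them in a weighted norm that preserves exponentially small quantities.

Run the network on each input twice: once on $\Omega$, and once on $[1-L,N+L]^d$ with the same normalization. We mark the second, *free*, run by $\circ$. It never meets its padding, so for all weights
$$\psi^\circ_W(x_\mu)=\psi^\circ_W(x'_\mu).\tag{13}$$

Each run has at most $9n^2$ sites. Let $\mathcal K$ average over the $3^d$ neighbors of a site. Let $T_t$ be the kernel of the corresponding walk, killed outside the domain of the run. Put $q_l(j)=\sum_iT_l(j,i)x(i)^2$. By Lemma A.1(c) and Theorem 3.2,
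$$q_l^\circ(j)\le\mathbb P(M^+\ge\rho)\le2Lp(\rho)\lesssim L\lambda\qquad(j\notin\Omega,\ l\le L).\tag{14}$$

**Step 1: products of layers.** A *gate* $D_l$ is a diagonal operator with entries in $[0,1]$ and the following property. The entry at each site and channel is a function $D(\omega)$ of the earlier layers and of that channel's filter $\omega$, with $D(\omega)+D(-\omega)\le1$. We use two examples:
$$D=\mathbf 1\{z>0\},\qquad\bar D=\frac{z_++z^\circ_+}{|z|+|z^\circ|}\quad\text{on }\Omega.$$
The second satisfies $z_+^\circ-z_+=\bar D\,(z^\circ-z)$.

If the vector $y$ depends only on earlier layers, symmetry of $\omega$ gives
$$\mathbb E_\omega[D(\omega)^2(\omega^\top y)^2]\le\tfrac12|y|^2.\tag{15}$$
Let $P_{l,k}=D_lA_l\cdots D_{k+1}A_{k+1}$, with $P_{k,k}$ the identity. By (15) and induction, its block from site $i$ to site $j$ satisfies
$$\mathbb E\|P_{l,k}(j,i)\|_F^2\le n_l\,T_{l-k}(j,i).$$

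For an operator $F$ from layer $k$ to layer $l$, define
$$\|F\|_*=3n\max_{i,j}\frac{\|F(j,i)\|_{\rm op}}{\sqrt{T_{l-k}(j,i)}}.$$
This norm is submultiplicative, by Cauchy–Schwarz and the Chapman–Kolmogorov identity.

Apply Markov's inequality and a union bound over all runs, layers, pairs of sites and both kinds of gates. With probability at least $1-1/(2n)$, all $\|P_{l,k}\|_*$ and $\|A_l\|_*$ are at most $K=n^C$.

On this event, suppose operators $B_l$ satisfy $\|B_l-D_lA_l\|_*\le\eta\le1/(2LK)$ for all $l$. Expanding the product gives
$$\|B_l\cdots B_{k+1}-P_{l,k}\|_*\le K\big((1+K\eta)^L-1\big)\le2LK^2\eta\le K.\tag{16}$$

**Step 2: no preactivation is unusually small.** In a given run, let $r_l(j)=|h^l(j)|^2/n_l$ and $s_l=\mathcal Kr_{l-1}$. Conditionally on earlier layers, $z^l(j)=\sqrt{2s_l(j)}\,g$ with $g\sim\mathcal N(0,I_n)$. So $r_l(j)=\chi s_l(j)$, where $\chi=\frac2n\sum_k(g_k)_+^2$ has mean $1$ and variance $5/n$.

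Chernoff's bound gives $\mathbb P(\chi<1/2)\le e^{-cn}$. With $\chi^*=\max(\chi,1/2)$ we have
$$1/\chi^*\le1-(\chi-1)+2(\chi-1)^2,$$
so $\mathbb E[1/\chi^*]\le1+10/n$.

Define $r^*_l$ by the same recursion with $\chi^*$ in place of $\chi$. Cauchy–Schwarz gives $(\mathcal Kq)^2/\mathcal Kr^*\le\mathcal K(q^2/r^*)$. By induction,
$$\mathbb E[q_l^2/r_l^*]\le(1+10/n)^lq_l\le e^{10}q_l.$$
Also $r^*=r$ unless some $\chi<1/2$. Markov's inequality, the bound $\mathbb P(|g_k|\le t)\le t$ and a union bound now show that, with probability at least $1-1/(2n)$, every preactivation in every run satisfies
$$|z^l_k(j)|\ge n^{-C}\sqrt{q_l(j)}.\tag{17}$$
The rest of the proof is deterministic.

**Step 3: gates do not switch.** Let $|\tilde W-W|\le R=n^{-C'}$, where $C'$ is a sufficiently large absolute constant. The other constants below do not depend on $C'$. We have $\|\tilde A_l-A_l\|_*\le5nR$.

Run the weights $\tilde W$ with the original gates $D$ frozen. By (16) and Cauchy–Schwarz over the input pixels,
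$$|\tilde z^l(j)-z^l(j)|\le n^CR\sqrt{q_l(j)},\qquad|\tilde h^l(j)|\le2K\sqrt{q_l(j)}.\tag{18}$$
By (17), each preactivation changes by a relative error of at most $\zeta=n^CR\le1/2$. Those with $q_l(j)=0$ remain zero. No sign changes, so by induction the frozen run is the true run at $\tilde W$. In particular, $\mathcal L$ is a polynomial on this ball.

**Step 4: the two runs stay close.** The relative error bound shows that each entry of $\bar D$ changes by at most $4\zeta$. So (16) applies to these gates with $\eta=5nR+4\zeta K$, and their products at $\tilde W$ have norm at most $2K$.

At the weights $\tilde W$, let $e^l=(h^{\circ,l}-h^l)|_\Omega$. Then $e^0=0$ and
$$e^l=\bar D_l\big(A_le^{l-1}+y^l\big),$$
where $y^l$ is the contribution to the convolution from the values of $h^{\circ,l-1}$ outside $\Omega$. By (14) and (18), those values and $y^l$ have norm at most $n^C\sqrt\lambda$. Unrolling the recursion gives the same bound for $e^L$.

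Thus $|\psi_{\tilde W}-\psi^\circ_{\tilde W}|\le n^C\sqrt\lambda$ on every training input. By (13),
$$|\psi_{\tilde W}(x_\mu)-\psi_{\tilde W}(x'_\mu)|\le n^C\sqrt\lambda.$$

**Step 5: the flow.** While $|\theta_t-\theta_0|\le R$ we have $|v|\le1$, so
$$\mathcal L(\theta_t)\ge m-\sum_\mu\big(f(x_\mu)-f(x'_\mu)\big)\ge m-m\alpha n^C\sqrt\lambda.$$
Since $\Gamma^2\preceq\Gamma$, we have $|\dot\theta|^2\le-\dot{\mathcal L}$. By Cauchy–Schwarz,
$$|\theta_t-\theta_0|^2\le t\,\big(m-\mathcal L(\theta_t)\big)\le t\,m\alpha n^C\sqrt\lambda.$$
So the flow stays in the ball at least until time $R^2/(m\alpha n^C\sqrt\lambda)$. ∎

### A.5 Proof for Theorem 4.2

We keep the notation of App. A.4 and work at initialization. Fix one of the two inputs, and extend all padded quantities by zero outside $\Omega$. Put $Q_l=q_l^\circ-q_l\ge0$. Then $Q_l(j)$ is the probability that the walk from the lit pixel is at $j$ at time $l$, having left $\Omega$ by then. On $\Omega$ we have $Q_l=\mathcal KQ_{l-1}$.

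**Two moment bounds.** First,
$$\mathbb E|h^{\circ,l}(j)-h^l(j)|^2/n_l\le Q_l(j).\tag{19}$$
Outside $\Omega$ this is an equality. On $\Omega$ it follows by induction from (15), applied to $\bar D$.

Second, the error $\Delta_l=r^\circ_l-r_l-Q_l$ satisfies
$$\mathbb E|\Delta_l(j)|\le C\,l\,n^{-1/2}\sqrt{Q_l(j)\,q_l^\circ(j)}.\tag{20}$$
To see this, note that $r_l^\circ=\chi\,\mathcal Kr^\circ_{l-1}$ gives by induction
$$\mathbb E|r_l^\circ-q_l^\circ|\le l\sqrt{5/n}\;q_l^\circ.\tag{21}$$
This proves (20) outside $\Omega$.

On $\Omega$, the difference $\Delta_l-\mathcal K\Delta_{l-1}$ is a centered average of $n$ conditionally independent copies of $(z^\circ_+)^2-z_+^2$. Each copy is bounded in absolute value by $|z^\circ-z|(|z^\circ|+|z|)$. Its conditional second moment is therefore at most
$$C\,(s_l^\circ+s_l)\;\mathcal K\big(|h^{\circ,l-1}-h^{l-1}|^2/n_{l-1}\big).$$
By Cauchy–Schwarz and (19), the centered average has mean absolute value at most $C\sqrt{Q_lq_l^\circ/n}$. Since $\mathcal K\sqrt{Q_{l-1}q^\circ_{l-1}}\le\sqrt{Q_lq_l^\circ}$ on $\Omega$, induction proves (20).

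**Separating the two inputs.** Let $\Psi=n^{-1}\sum_{j,k}h^L_k(j)$. The free value $\Psi^\circ$ is the same for both inputs. At most $(2L+1)^2\le9N^4$ sites contribute to each sum. Conditioning on the first $L-1$ layers and using (19),
$$\Psi^\circ-\Psi=\frac1{\sqrt\pi}\sum_j\Big(\sqrt{s_L^\circ(j)}-\sqrt{s_L(j)}\Big)+\xi,\qquad\mathbb E|\xi|\le\sum_j\sqrt{Q_L(j)/n}.$$

If $C_0$ is large, (21) shows that $s_L^\circ\ge q_L^\circ/2$ everywhere with probability $1-O(1/N)$. On this event, each term outside $\Omega$ is at least $\sqrt{q_L^\circ/2}$. Each term in $\Omega$ is at least $-|\mathcal K\Delta_{L-1}|/\sqrt{q_L^\circ/2}$, and by (20) this error has mean absolute value at most $CL\sqrt{Q_L/n}$.

For the input $x'$,
$$\sum_{j\notin\Omega}\sqrt{q_L^\circ(j)}\ge\sqrt{p(\rho)},\qquad Q_L\le4\,\mathbb P(M^+\ge\rho)\le8Lp(\rho).$$
So all the errors together have mean at most $N^Cn^{-1/2}\sqrt{p(\rho)}$. By Markov's inequality, with probability $1-O(1/N)$,
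$$\Psi^\circ-\Psi(x')\ge\tfrac14\sqrt{p(\rho)}.$$

For the central input $x$, (19) gives
$$\mathbb E|\Psi^\circ-\Psi(x)|\le9N^4\sqrt{8L\,p(\lceil N/2\rceil)}.$$
By Lemma A.1(b), $p(\lceil N/2\rceil)\le e^{-cN^2/L}p(\rho)\le N^{-c/c_0}p(\rho)$. If $c_0$ is small, then $|\Psi^\circ-\Psi(x)|\le\frac18\sqrt{p(\rho)}$ with probability $1-O(1/N)$.

Since $\Psi=N^d\langle\psi,n^{-1/2}\mathbf 1\rangle$, we conclude that
$$|\psi(x)-\psi(x')|^2\gtrsim N^{-4}p(\rho).$$

**Training the head.** We have $\mathbb E|\psi|^2\le1$, so both inputs satisfy $|\psi|^2\le N$ with probability $1-O(1/N)$. The Gram matrix of $(\psi(x),1)$ and $(\psi(x'),1)$ has determinant at least $|\psi(x)-\psi(x')|^2$ and trace at most $2N+2$. Its least eigenvalue is therefore $\gtrsim N^{-5}p(\rho)\asymp N^{-5}\lambda_{2\rho}$. When only the head is trained, the residual decays exponentially at least at this rate. ∎

### A.6 Limitations

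The spectral results concern the probe $x=0$, or any probe when the activation is linear. They do not describe the average geometry of a ReLU network under a unit-variance probe. The averages are exact at every width, but need not describe a typical initialization when $n\ll L$.

Our networks have no hidden biases, strides or normalization layers. The training results assume a zero-initialized head, patterns on a zero background, and gradient flow. They do not cover optimizers that normalize small gradients, such as Adam. We have not optimized the exponents in the factors $n^C$, so these results are asymptotic and do not give numerical predictions at CIFAR scale.
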